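# The Limits of Bidding Clubs in First-Price Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leyton-Brown, Shoham and Tennenholtz gave a protocol under which many separate *bidding clubs* collude voluntarily in a first-price auction that announces its number of bidders. We ask how much better another protocol can do. We allow any protocol that all invited agents join, that does not lose money in expectation, and that never bids above its members' valuations. For a Poisson population with i.i.d. private values, clubs of size at most $\kappa$ and $\mu$ singleton bidders on average, we show that in symmetric equilibrium the seller loses at most an $O(\min\{1,\kappa/\sqrt\mu\})$ fraction of the optimal welfare. Coordinators earn at most an $O(\min\{1,\kappa^2/\mu\})$ fraction. When $\mu\ge2$ and clubs are at least as common as singletons, a new protocol attains both bounds for a suitable valuation distribution. In contrast, for fixed uniform, exponential or finite-mean Pareto valuations and a fixed mix of clubs and singletons, the original protocol is optimal up to a constant factor in large markets. Finally, if every bidder is in a club of size at least three, clubs that never contact one another can take almost all the revenue.

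## 1 Introduction

An internet auction may attract many small groups of cooperating bidders, none of which can identify the others. Leyton-Brown, Shoham and Tennenholtz [2002] showed that such groups can collude in a single first-price auction. Each *bidding club* sends only its best member to the auction, the auctioneer announces a smaller number of bidders, and everyone bids less.

The gain is modest. In effect the seller receives the second-highest of the groups' best valuations instead of the second-highest valuation. These differ only when the two best agents share a club, which is rare in a large market. To do much better, different clubs would have to stop competing with each other.

Clubs cannot communicate or exchange money, but they all hear the announced count. A club that is refused by a member can change its number of registrations, and the other clubs can respond by bidding aggressively. This alarm is noisy, because singleton bidders also affect the count. We determine how much collusion it can support.

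### 1.1 Related Work

#### 1.1.1 Collusion in First-Price Auctions

The closest work is [Leyton-Brown et al., 2002] and its revision [Leyton-Brown et al., 2008]. The revision uses the correct equilibrium bid for a random number of bidders, due to Harstad, Kagel and Levin [1990], and proves a monotonicity property in place of the one assumed earlier. Both versions analyze a single protocol. We know of no earlier bound that covers all protocols in this setting, nor of a protocol that takes more from the seller.

McAfee and McMillan [1992] find optimal mechanisms for a cartel of all bidders. They also study a partial cartel with valuations in $\{0,1\}$, and our first construction uses a continuous version of these valuations. Marshall and Marx [2007] and Lopomo, Marx and Sun [2011] examine what a single ring can do when it cannot control bids.

#### 1.1.2 Other Related Work

Pavlov [2008] and Che and Kim [2009] show that a cartel is weakened when its members know their valuations before joining. The same force underlies our bound for smooth distributions.

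That noise limits cooperation among many players is well known [Fudenberg et al., 1998; Al-Najjar and Smorodinsky, 2000]. Sugaya and Wolitzky [2023] bound incentives in repeated games by the $\chi^2$-detectability of a deviation, and $\kappa^2/\mu$ plays that role here. Our task is to turn low detectability into tight bounds on revenue and profit, when the signal is itself generated by the rival bidders. To do so we sum the payoffs of suitable deviations, as in [Syrgkanis and Tardos, 2013]. As in [Bergemann et al., 2017], the deviations are built from the distribution of the winning bid.

Our first construction uses a trigger in the manner of Green and Porter [1984]. It also uses the observation of Akerlof and Yellen [1985] that second-order private losses can have first-order market effects. Our second construction uses a parity check. Counts modulo an integer also serve to detect deviations in [Vaccari, 2026].

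### 1.2 Distinguishing Features of our Model

We keep the auction and the informed participation decision of [Leyton-Brown et al., 2002], with three differences.

1. The protocol is not fixed. It may register any subset of a club, randomize, allocate inefficiently and make side payments.
2. A coordinator may not bid above the highest valuation declared to it. Without this restriction it could deter all refusals by threatening an enormous bid.
3. Except in section 5.2, the number of groups is Poisson. In particular, we do not exclude markets with fewer than two groups.

### 1.3 Overview

Sections 2 and 3 present the model and the original protocol. Section 4 proves our bounds, and section 5 gives two new protocols. Write $\lambda$ for the expected number of groups, $\mu$ for the expected number of singletons, $\kappa$ for the maximum club size and $W$ for the optimal welfare. Let $\theta=\kappa/\sqrt\mu$. For the admissible protocols defined in section 2.2, our results are as follows.

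- The seller loses $O(\min\{1,\theta\}W)$ and coordinators earn $O(\min\{1,\theta^2\}W)$. The constants are absolute, so these bounds hold however many clubs there are (theorem 1).
- For all $\kappa\ge2$, $\mu\ge2$ and $\lambda\ge2\mu$, both bounds are attained for some valuation distribution depending on these parameters (theorem 2). The original protocol achieves only $O(\kappa W/\lambda)$.
- For a fixed valuation distribution with a smooth upper tail and a fixed mix of clubs and singletons, no protocol beats the original by more than a constant factor as $\lambda\to\infty$ (corollary 1).
- If all groups have at least three members, revenue can be made arbitrarily small while the allocation remains efficient (theorem 3).

## 2 Auction Model

### 2.1 The Economic Environment

One good is sold without a reserve price. The number of *groups* is Poisson with mean $\lambda$. Group sizes are drawn independently from a distribution $\gamma_A$ on $\{1,\dots,\kappa\}$, where $\kappa\ge2$. A group of size one is a *singleton*. Any other group is a *club* and has its own coordinator. Let $\mu=\lambda\gamma_A(1)$, and let $\bar\lambda$ be the expected number of agents.

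Agents are risk-neutral. Their valuations are drawn independently from an atomless distribution $F$ on $[0,\infty)$ with finite mean. An agent knows his valuation and the size of his group.

We use the Mecke formula [Last and Penrose, 2017, chapter 4]: for a Poisson process $\mathcal P$ with intensity $m$ and any measurable $H\ge0$,
$$E\sum_{\omega\in\mathcal P}H(\omega,\mathcal P\setminus\omega)=\int E\,H(\omega,\mathcal P)\,m(d\omega).$$
Accordingly, an agent regards the other groups as a fresh copy of the whole population, as in [Myerson, 1998].

### 2.2 The Augmented Auction Mechanism

1. Each club member either declines his invitation, or accepts it and declares a valuation. An agent who accepts is bound by the protocol and cannot bid on his own.
2. Each coordinator registers some of the members who accepted. Singletons and agents who declined decide for themselves whether to register. Nobody can register twice.
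3. The auctioneer announces the number of registered agents.
4. Registered agents bid or abstain, with coordinators acting for their members. The highest bid wins and is paid to the seller. Ties are broken uniformly.
5. Each coordinator assigns the good if its club won, and settles transfers with the members who accepted.

All coordinators are committed to the same protocol and randomize independently. An agent who declines observes only the announced count.

A protocol, together with a common and possibly mixed strategy for singletons, is **admissible** if:

1. it is a Bayes-Nash equilibrium for singletons to use this strategy and for all club members to accept and declare truthfully;
2. the coordinators' expected profit is nonnegative;
3. a coordinator never bids more than the highest valuation declared to it, even after a refusal.

Our constructions also meet the stronger requirement of [Leyton-Brown et al., 2002] that coordinators never lose money.

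### 2.3 Measuring Collusion

Let $V_1\ge V_2$ be the two highest valuations, taken to be zero when absent. The optimal welfare is $W=EV_1$, and revenue without clubs is $R^*=EV_2$.

In the equilibrium of an admissible protocol, let $N$ be the announced count, $B$ the winning bid and $V_w$ the valuation of the agent who receives the good. The last two are zero if there is no such bid or agent. Let $R=EB$. We study three quantities:

- the seller's loss $\Delta=R^*-R$;
- the coordinators' total expected profit $\Pi$;
- the welfare loss $L=W-EV_w$.

The agents' total gain from the existence of clubs is $\Delta-\Pi-L$, so a bound on $\Delta$ bounds it too.

The best valuation in a group has distribution $G=\sum_k\gamma_A(k)F^k$. Define
$$z(t)=\lambda(1-G(t)),\qquad s(t)=\mu(1-F(t)).$$
These are the expected numbers of groups and of singletons with a valuation above $t$. Note that $s\le\lambda(1-F)\le z\le\bar\lambda(1-F)$ and $W=\int_0^\infty(1-e^{-z})\,dt$. We state our bounds in terms of
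$$\Omega=\int_0^\infty\bigl(1-e^{-z(t)}\bigr)\,e^{-s(t)/24}\,dt\ \le\ W,$$
which measures the spread of the top valuations. Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 3 First-Price Auctions

### 3.1 Equilibrium Bids

Let $K$ be an atomless distribution function on $[0,\infty)$, or let $K\equiv1$ to represent the absence of opponents. Define
$$\beta[K](v)=v-\int_0^v\frac{K(t)}{K(v)}\,dt,$$
with $\beta[K](v)=v$ when $K(v)=0$. The following facts are standard [Riley and Samuelson, 1981].

**Proposition 1.**

*(a) If $K'$ is the product of $K$ and a nondecreasing function, then $\beta[K']\ge\beta[K]$.*

*(b) Suppose the highest opposing bid is at least $\beta[K](Y)$, where $Y\sim K$. Then an agent with valuation $v$ earns at most $\int_0^vK$. If the highest opposing bid equals $\beta[K](Y)$, the bid $\beta[K](v)$ wins with probability $K(v)$ and earns exactly this amount.*

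*Proof.* Part (a) follows from $K'(t)/K'(v)\le K(t)/K(v)$ for $t\le v$. For (b), raising the opposing bid cannot help the agent, so assume equality. It suffices to consider bids of the form $\beta[K](u)$. Such a bid wins with probability $K(u)$ and earns $(v-u)K(u)+\int_0^uK\le\int_0^vK$, with equality at $u=v$. ∎

### 3.2 The Original Protocol

In our notation, the protocol of Leyton-Brown et al. for a club of size $k$ is as follows. Here $n$ is the announced count, and singletons bid $\beta[G^{n-1}](v)$.

1. If everyone accepts, register the member with the highest declaration $v$ and bid $\beta[G^{n-1}](v)$. If he wins, charge him $\beta[F^{k-1}G^{n-1}](v)$ in total.
2. Otherwise register everyone who accepted, and bid $\beta[F^{k-1}G^{(n-k)^+}](v)$ for a member who declared $v$. Charge no fee.

We recall why it is admissible. Given $j$ other groups, a member's best rival valuation has distribution $K=F^{k-1}G^j$. By proposition 1(b), truthful declaration is optimal and earns $\int_0^vK$. If he declines and registers, his clubmates bid according to $\beta[K]$. Everyone else bids according to $\beta[G^{j+k-1}]$, which is at least $\beta[K]$ because $G/F$ is nondecreasing. So he earns at most $\int_0^vK$. By proposition 1(a), the coordinator never loses money.

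The allocation is efficient and agents have the same expected utilities as without clubs. Revenue is the expected second-highest group maximum,
$$R_0=\int_0^\infty(1-e^{-z}-ze^{-z})\,dt.$$
Hence both $\Delta$ and $\Pi$ equal $\Delta_0:=R^*-R_0$.

Let $z_2(t)$ be the expected number of groups with at least two valuations above $t$. Then $z_2\le\kappa(1-F)z\le\kappa z^2/\lambda$, so
$$\Delta_0=\int_0^\infty z_2\,e^{-z}\,dt\ \le\ C\,\frac\kappa\lambda\,\Omega. \tag{1}$$

## 4 Limits on Bidding Club Protocols

In this section we fix an admissible protocol and assume $\mu>0$. The plan is to find a way of declining that is nearly as profitable as it would be if refusals went unnoticed. Every agent must receive at least this payoff, which leaves little for anyone else.

### 4.1 Assumptions

Our first two bounds need no further assumption on $F$. For the third, call $F$ **$\ell$-smooth**, where $\ell\ge0$, if it has a positive density $f$ between a median $m$ and the top $\bar v\le\infty$ of its support, and $h=(1-F)/f$ satisfies
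$$h(u)-h(v)\le\ell\,(v-u)\qquad\text{for } m<u<v<\bar v.$$
Uniform distributions are 1-smooth. Exponential and Pareto distributions are 0-smooth.

### 4.2 Technical Lemmas

We first show that competition among singletons keeps the price from being very low.

**Lemma 1.** *Almost surely, every singleton registers and does not bid above his valuation. Moreover, for every $\tau\ge0$,*
$$E(\tau-B)^+\le4\int_0^\tau e^{-s(t)/8}\,dt.$$

*Proof.* A singleton is alone with positive probability, so he strictly prefers to register if $v>0$. Suppose a positive mass of singletons overbid at count $n$. With positive probability the market consists of exactly $n$ of them. They therefore win at a loss with positive probability and would do better to abstain, a contradiction.

Next, a singleton almost surely does not win against a singleton with a higher valuation. Fix a count, and let $\pi(b)$ be the probability that a singleton hears it and wins by bidding $b$. Suppose $b$ is optimal for $v$ and $\pi(b)>0$. Then $b\le v$, and $\pi(b')<\pi(b)$ for all $b'<b$. Hence every $v'>v$ strictly prefers $b$ to any lower bid and to abstaining. A positive mass of such types cannot bid exactly $b$, since they would tie with positive probability and gain from a slight increase. This proves the claim.

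Thus a singleton with valuation $v$ wins with probability at most $e^{-s(v)}$. Let $u(v)$ be the supremum of a singleton's attainable payoffs, defined for all $v\ge0$. It is convex, has slope at most one, and vanishes at zero. For $F$-almost every $v$, the winning probability is a subgradient at $v$. If $F(t)<1$, we can take such valuations $v>t$ with $F(v)\downarrow F(t)$. So $u'(t)\le e^{-s(t)}$ almost everywhere, and $u(v)\le\int_0^ve^{-s}$.

Let $Q$ be the law of the market with one extra singleton. By bidding just above $b$ he would win whenever the equilibrium price in that market is at most $b$. Therefore
$$(v-b)\,Q(B\le b)\le\int_0^ve^{-s(t)}\,dt.$$
Let $\psi$ be the quantile function of the distribution function $e^{-s(t)}$ on $[0,\infty)$, and let $b(y)$ be that of $B$ under $Q$. At $v=\psi(y)$ the right side equals $\int_0^y(\psi(y)-\psi(x))\,dx$. It follows that $b(y)\ge\frac1y\int_0^y\psi$. By Jensen's inequality,
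$$E_Q(\tau-B)^+\le\int_0^1(\tau-\psi(x))^+\ln\frac1x\,dx=\int_0^\tau(1+s)e^{-s}\,dt.$$

By the Mecke formula, $Q$ has density $J/\mu$, where $J$ is the number of singletons. A Chernoff bound gives $\Pr(J<\mu/2)\le e^{-\mu/8}\le e^{-s/8}$. Hence
$$E(\tau-B)^+\le\int_0^\tau\bigl(2(1+s)e^{-s}+e^{-s/8}\bigr)\,dt\le4\int_0^\tau e^{-s/8}\,dt.\qquad∎$$

For the rest of this subsection assume $\theta\le\theta_0$, where $\theta_0$ is a small absolute constant. Choose $t_0$ with $s(t_0)=24\ln(1/\theta)$. If $\theta_0$ is small enough, then $t_0$ exists, $s(t_0)\ge1$, and
$$\kappa(1-F(t_0))\le24\theta^2\ln(1/\theta)\le\theta\le\tfrac14. \tag{2}$$

Consider a *random agent*, whose group has size $k$ with probability $\lambda k\gamma_A(k)/\bar\lambda$. Say that he *goes alone* if he declines any invitation and registers. In that case let $a\in\{1,\dots,\kappa\}$ be the number of registrations from his group, including his own. Let $T$ be the best valuation among his clubmates, or zero if he has none. His coordinator bids at most $T$. The pair $(a,T)$ is independent of his valuation and of the other groups.

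Define
$$w_n(b)=\frac{\Pr(\text{going alone, he hears } n \text{ and no other bid exceeds } b)}{\Pr(N=n)}.$$
Also define $\tilde B=\max\{B,T,t_0\}$, with $T$ independent of $(N,B)$.

The next lemma says that, up to second-order terms, going alone only reweights the counts. The weights do not depend on the agent's bid.

**Lemma 2.** *There are numbers $d_n$ and $\varepsilon_n>0$ with*
$$Ed_N=0,\qquad d_n^2\le\varepsilon_n,\qquad E\varepsilon_N^2\le C\theta^4,$$
*such that for all $n$ and all $b\ge t_0$,*
$$w_n(b)\ge(1+d_n)y-\varepsilon_n\sqrt{y+\varepsilon_n},\qquad\text{where } y=\Pr(\tilde B\le b\mid N=n).$$

*Proof.* We use the singletons with low valuations as noise in the count.

*Shifting the count.* Let $X$ be the number of singletons with valuation at most $t_0$. It is Poisson with mean $\nu\in[3\mu/4,\mu]$ and is independent of all other groups. These singletons never bid above $t_0$. For $1\le r\le\kappa$, put
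$$\Lambda_r=\frac{X(X-1)\cdots(X-r+1)}{\nu^r},\qquad\xi=\frac{\kappa(X-\nu)}{\nu}.$$
Write $E_n$ for expectation given $N=n$. For any event $A$ determined by the other groups, the Poisson mass function gives
$$E[H(X)1_A1_{N=n-r}]=\Pr(N=n)\,E_n[H(X-r)\Lambda_r1_A]. \tag{3}$$

Since $((X-r)^+/\nu)^r\le\Lambda_r\le(X/\nu)^r$, Bernoulli's inequality and $1+x\le e^x$ give
$$1+\frac r\kappa\,\xi-2\theta^2\le\Lambda_r\le e^{|\xi|}. \tag{4}$$
Let $D=|\xi|+2\theta^2$ and $\Xi=e^D-1$. Then $|\xi|\le\Xi$ and $|\Lambda_r-1|\le\Xi$.

By convexity, $\Xi\le\theta e^{D/\theta}$, and $D/\theta\le2|X-\nu|/\sqrt\nu+2$. The Poisson moment generating function shows that $E\exp(8|X-\nu|/\sqrt\nu)$ is bounded for $\nu\ge1$. Hence $E\Xi^4\le C\theta^4$.

Now fix $n$ and $b\ge t_0$, and put $\rho=(E_n\Xi^4)^{1/2}$ and $\bar\xi=E_n\xi$. Neither depends on $b$, and $\bar\xi^2\le\rho$.

*Comparing the noise with the price.* A group's equilibrium behavior is determined by its size, valuations and random seed. Call a group *strong* if it would bid above $b$ on hearing $n$. The number of strong groups is Poisson, with some mean $\zeta$. Give them independent uniform labels in $[0,\zeta]$, and let $A_u$ be the event that no label is at most $u$. Define
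$$p(u)=E_n1_{A_u},\qquad\Gamma(u)=E_n[(\xi-\bar\xi)1_{A_u}].$$

Applying the Mecke formula to the group with the smallest label gives
$$-\frac{d}{du}E[H(X)1_{A_u}1_{N=n}]=E[H(X)1_{A_u}1_{N=n-r}],$$
where $r$ is the number of registrations of an independent strong group. By (3) and Hölder's inequality,
$$-p'=E_n[\Lambda_r1_{A_u}]\le p+\sqrt{\rho p}\le\tfrac32(p+\rho),$$
$$-\Gamma'=E_n[(\xi-\kappa r/\nu-\bar\xi)\Lambda_r1_{A_u}]\le\Gamma+E_n[|\xi-\bar\xi|\,\Xi\,1_{A_u}]\le\Gamma+2\rho\sqrt p.$$
The first inequality yields $p(u)+\rho\le e^{3(\zeta-u)/2}(p(\zeta)+\rho)$. Since $\Gamma(0)=0$, the second then yields
$$\Gamma(\zeta)\ge-2\rho\int_0^\zeta e^{-(\zeta-u)}\sqrt{p(u)}\,du\ge-8\rho\sqrt{p(\zeta)+\rho}. \tag{5}$$

*Adding the clubmates.* Let $\phi=\Pr(T\le b)$, $\alpha=E[a/\kappa]$ and $\alpha_b=E[(a/\kappa)1_{T\le b}]$. Then $y=\phi\,p(\zeta)$ and $0\le\alpha_b\le\phi$. By (2),
$$|\alpha_b-\alpha\phi|\le\phi(1-\phi)\le\phi\theta.$$
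The agent hears $n$ and faces no bid above $b$ whenever $T\le b$, the other groups register $n-a$ agents, and none of them is strong. So (3), (4) and (5) give
$$\begin{aligned}w_n(b)&\ge(1-2\theta^2)\,\phi\,p(\zeta)+\alpha_b\bigl(\bar\xi\,p(\zeta)+\Gamma(\zeta)\bigr)\\&\ge(1+\alpha\bar\xi)\,y-(2\theta^2+\theta\sqrt\rho)\,y-8\rho\sqrt{y+\rho}.\end{aligned}$$
Take $d_n=\alpha\bar\xi$ and $\varepsilon_n=3\theta^2+9\rho$. The required moment properties follow from $E\xi=0$ and $E\Xi^4\le C\theta^4$. ∎

We will assign bids to valuations by means of a differential equation.

**Lemma 3.** *Let $\varepsilon>0$ and $d^2\le\varepsilon$, and define*
$$g(y)=\max\{0,\ (1+d)y-\varepsilon\sqrt{y+\varepsilon}\}.$$
*Then $g$ is nondecreasing on $[0,1]$. The solution of $y'=-g(y)$, $y(0)=1$ stays in $(0,1]$ and satisfies*
$$y(x)\le e^{-x}(1-dx)+C\min\{x,1\}\bigl(\varepsilon e^{-x/8}+\varepsilon^{3/2}\bigr)\qquad(x\ge0).$$

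*Proof.* The function $g$ is convex, nonnegative and Lipschitz, with $g(0)=0$. This gives the first two claims.

If $\varepsilon>1/4$, the bound follows from $y\le1$ and
$$1-e^{-x}(1-dx)\le(1+|d|)\min\{x,1\}\le12\,\varepsilon^{3/2}\min\{x,1\}.$$

Otherwise $|d|\le1/2$. Then $y'\le-y/2+2\varepsilon$, so $y\le e^{-x/2}+4\varepsilon$. Substituting this back gives
$$y'\le-(1+d)y+\varepsilon\bigl(e^{-x/4}+3\sqrt\varepsilon\bigr).$$
Integrating,
$$y(x)\le e^{-(1+d)x}+\varepsilon xe^{-x/4}+6\varepsilon^{3/2}\min\{x,1\}.$$
Finally, Taylor's theorem in $d$ gives $e^{-(1+d)x}\le e^{-x}(1-dx)+\varepsilon x^2e^{-x/2}$. ∎

Let $U(v)$ be the best payoff available to a random agent with valuation $v$, averaged over his group size. It is nonnegative, nondecreasing and convex, and equals his equilibrium utility for $F$-almost every $v$. The surplus is divided as
$$W-L=R+\Pi+\bar\lambda\int_0^\infty U\,dF. \tag{6}$$
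Let $U_0=\bar\lambda\int_0^{t_0}U\,dF$ be the total utility of agents with low valuations.

**Lemma 4.** *For every $\delta\in[0,1]$,*
$$L+\Pi+U_0+\delta(R_0-R)\le C(\theta^2+\delta^2)\,\Omega.$$

*Proof.* Let $g_n$ and $y_n$ be given by lemma 3 for $(d_n,\varepsilon_n)$. Let $b_n(y)$ be the $y$-quantile of $\tilde B$ given $N=n$. By lemma 2 and the monotonicity of $g_n$, we have $w_n(b_n(y))\ge g_n(y)$.

*The deviation.* Put $x(v)=\bar\lambda(1-F(v))/(1+\delta)$. An agent with $v>t_0$ goes alone and, on hearing $n$, computes $y=y_n(x(v))$. He bids just above $b_n(y)$ if $g_n(y)>0$ and $b_n(y)<v$, and abstains otherwise. Therefore
$$U(v)\ge E\bigl[\bigl(v-b_N(y_N(x(v)))\bigr)\,g_N(y_N(x(v)))\bigr].$$

Since $y_n'=-g_n(y_n)$, a change of variables gives
$$\bar\lambda\int_t^\infty g_n(y_n(x(v)))\,dF(v)=(1+\delta)\bigl(1-y_n(x(t))\bigr)$$
and
$$\bar\lambda\int_{t_0}^\infty\bigl(b_n(y_n(x(v)))-t_0\bigr)\,g_n(y_n(x(v)))\,dF(v)\le(1+\delta)\int_0^1(b_n(y)-t_0)\,dy.$$
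Writing $v-b=(v-t_0)-(b-t_0)$, we obtain
$$\bar\lambda\int_{t_0}^\infty U\,dF\ge\int_{t_0}^\infty(1+\delta)\bigl(1-Ey_N(x(t))\bigr)\,dt-(1+\delta)(E\tilde B-t_0). \tag{7}$$

*The value won.* For $t\ge t_0$ we have $x(t)\ge z(t)/(1+\delta)\ge s(t)/2$ and $\theta\le e^{-s(t)/24}$. Since $y_n$ is nonincreasing, we may apply lemma 3 at the point $z(t)/(1+\delta)$. The term linear in $d_N$ has mean zero, while $E\varepsilon_N\le C\theta^2$ and $E\varepsilon_N^{3/2}\le C\theta^3$. Hence
$$Ey_N(x(t))\le e^{-z/(1+\delta)}+C\theta^2(1-e^{-z})e^{-s/24}.$$
By Taylor's theorem in $\delta$,
$$(1+\delta)\bigl(1-e^{-z/(1+\delta)}\bigr)\ge(1-e^{-z})+\delta(1-e^{-z}-ze^{-z})-\delta^2z^2e^{-z/2}.$$
So the integral on the right of (7) is at least
$$(W-t_0)+\delta(R_0-t_0)-C(\theta^2+\delta^2)\Omega.$$

*The price paid.* By lemma 1,
$$E\tilde B-R\le E(t_0-B)^++E(T-B)^+\le4\int_0^{t_0}e^{-s/8}\,dt+\frac{4\kappa}\mu\int_0^\infty se^{-s/8}\,dt.$$
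On $[0,t_0]$ we have $z\ge1$ and $e^{-s/8}\le\theta^2e^{-s/24}$. Everywhere, $se^{-s/8}\le C(1-e^{-z})e^{-s/24}$. Hence $E\tilde B\le R+C\theta^2\Omega$.

Substituting both estimates into (7) gives
$$\bar\lambda\int_{t_0}^\infty U\,dF\ge W-R+\delta(R_0-R)-C(\theta^2+\delta^2)\Omega.$$
By (6), the left side equals $W-R-L-\Pi-U_0$. ∎

### 4.3 The Main Bound

**Theorem 1.** *In the Poisson environment of section 2, let $\mu>0$ and $\theta=\kappa/\sqrt\mu$. Every admissible protocol satisfies:*

*(a) $\Pi+L\le C\min\{1,\theta^2\}\,\Omega$;*

*(b) $\Delta\le C\min\{1,\theta\}\,\Omega$;*

*(c) $\Delta\le C(1+\ell)\min\{1,\theta^2\}\,\Omega$ if $F$ is $\ell$-smooth.*

*Proof.* Suppose first that $\theta>\theta_0$. Let $t_1=\inf\{t\ge0:s(t)\le1\}$. By lemma 1,
$$W-R\le E(V_1-t_1)^++E(t_1-B)^+\le\int_{t_1}^\infty(1-e^{-z})\,dt+4\int_0^{t_1}e^{-s/8}\,dt\le C\Omega.$$
Both $\Pi+L$ and $\Delta$ are at most $W-R$, so all three claims hold.

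Now suppose $\theta\le\theta_0$. Each of $L$, $\Pi$ and $U_0$ is nonnegative.

*Part (a).* Lemma 4 with $\delta=0$ gives
$$L+\Pi+U_0\le C\theta^2\Omega. \tag{8}$$

*Part (b).* Lemma 4 with $\delta=\theta$ gives $R_0-R\le C\theta\Omega$. Add (1), noting that $\kappa/\lambda\le\theta^2$.

*Part (c).* For almost every $t\in(m,\bar v)$, the derivative $U'(t)$ is the probability that a random agent with valuation $t$ receives the good. Since $U$ is nondecreasing,
$$\bar\lambda\int U\,dF\le\bar\lambda U(m)+\bar\lambda\int_m^{\bar v}U'(t)(1-F(t))\,dt=\bar\lambda U(m)+E[h(V_w)1_{V_w>m}].$$
By (2), $F(t_0)\ge3/4$, so $\bar\lambda U(m)\le4U_0$.

The same envelope formula applies to the auction without clubs, where agents' total utility is $W-R^*$. It gives $E[h(V_1)1_{V_1>m}]\le W-R^*$. Since $V_w\le V_1$, smoothness now yields
$$E[h(V_w)1_{V_w>m}]\le W-R^*+\ell L.$$
Substituting into (6) gives $\Delta\le(1+\ell)L+\Pi+4U_0$, and (8) completes the proof. ∎

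### 4.4 Can the original protocol be improved?

For the most familiar distributions, it can be improved by at most a constant factor.

**Corollary 1.** *Fix $\gamma_A$ with $0<\gamma_A(1)<1$. Fix $F$ with a positive density on $[m,\bar v)$, such that $h$ is continuously differentiable there and $h'$ has a finite limit $h_\infty<1$ at $\bar v$. Then there is a constant $C'$, depending only on $F$ and $\gamma_A$, such that for all large $\lambda$ every admissible protocol has*
$$\max\{\Delta,\Pi\}\le C'\Delta_0.$$

*Proof.* Since $h'$ is bounded, $F$ is $\ell$-smooth for some $\ell$. Theorem 1 therefore gives $\max\{\Delta,\Pi\}=O(\Omega/\lambda)$.

Above the median, substitute $q=1-F(t)$ and write $\tilde h(q)=h(t)$. Then $dt=-\tilde h(q)\,dq/q$ and $q\tilde h'(q)/\tilde h(q)\to-h_\infty$. So $\tilde h$ is regularly varying at zero with index greater than $-1$.

For any positive continuous $H$ on $(0,1/2]$ with this property, Karamata's theorem says that $\int_0^{1/2}e^{-xq}H(q)\,dq$ is asymptotic to a positive multiple of $H(1/x)/x$ as $x\to\infty$ [Bingham et al., 1987, section 1.7]. We have $z\le\kappa\lambda q$ and $s=\gamma_A(1)\lambda q$. Valuations below the median contribute an exponentially small amount to $\Omega$. Hence $\Omega=O(\tilde h(1/\lambda))$.

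On the other hand, $z_2\ge(1-\gamma_A(1))\lambda q^2$, so
$$\Delta_0\ge(1-\gamma_A(1))\,\lambda\int_0^{1/2}q\,\tilde h(q)\,e^{-\kappa\lambda q}\,dq.$$
The right side has order $\tilde h(1/\lambda)/\lambda$. ∎

In this regime the largest possible loss to the seller is thus $\Theta(\lambda^{-2})$ for uniform valuations, $\Theta(\lambda^{-1})$ for exponential valuations, and $\Theta(\lambda^{1/a-1})$ for Pareto valuations with shape $a>1$.

## 5 Collusion Between Bidding Clubs

### 5.1 A Trigger Protocol

We now show that parts (a) and (b) of theorem 1 are tight. When the count is low, a club will hold back with a small probability $\delta$. This has a private cost of order $\delta^2$ but raises bidders' surplus by order $\delta$. A refusal raises the count by $\kappa-1$ and ends this restraint with probability of order $\min\{1,\theta\}$. So $\delta$ can be of that order.

*The environment.* Fix $\kappa\ge2$, $\mu\ge2$ and $\lambda\ge2\mu$, and let every club have size $\kappa$. Choose $q$ so that
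$$(\lambda-\mu)\bigl(1-(1-q)^\kappa\bigr)=1.$$
With probability $q$ an agent is *high*, with valuation uniform on $[1,1+\eta]$. Otherwise he is *low*, with valuation uniform on $[0,\eta]$. The small number $\eta>0$ is chosen last. On average one club contains a high agent. Since $q\le1/\mu$, the expected number of groups containing a high agent is $\bar z=1+\mu q\in[1,2]$.

*The threshold.* Let $X$ be the number of low singletons. There is an integer $j$ such that
$$\Pr(X\le j)\ge\tfrac12,\qquad p:=\Pr(j-\kappa+1<X\le j)\ge\frac{\min\{1,\theta\}}{44}. \tag{9}$$
To see this, consider the integers that are at least the lower median of $X$ and within $2\sqrt\mu$ of its mean. By Chebyshev's inequality they carry probability at least $1/4$. There are at most $5\sqrt\mu$ of them, so they are covered by at most $1+10/\theta$ blocks of $\kappa-1$ consecutive integers. Let $j$ be the right end of the most likely block, and set $\delta=p/4$.

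*The protocol.* Declarations of at least 1 count as high.

1. If anyone declines, register everyone who accepted and bid their declared valuations. Charge no fee.
2. If everyone accepts and nobody declares high, register nobody.
3. Otherwise register one *representative*, chosen uniformly among those who declared high. Independently, designate the club *soft* with probability $\delta$.
4. If the club is soft and the count $n$ is at most $j+2$, draw a *score* uniformly from $[\eta,2\eta]$. Otherwise draw it uniformly from $[1-\eta,1]$. Bid $\beta[K_n^{n-1}]$ evaluated at the score, with $K_n$ defined below.
5. A representative who wins at bid $b$ pays $b$ to the seller and a fee of $\delta^2(1-b)$ to the coordinator. The coordinator keeps half the fee and divides the rest equally among the other members.

A singleton registers, uses his valuation as his score, and bids by the same rule.

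In equilibrium, the registrants come from three independent Poisson populations: low singletons, high singletons, and clubs containing a high agent. Given their number, their scores at count $n$ are therefore i.i.d. We let $K_n$ be this score distribution, which is atomless.

**Theorem 2.** *Let $\kappa\ge2$, $\mu\ge2$ and $\lambda\ge2\mu$. In the environment above, for all sufficiently small $\eta$, the trigger protocol is admissible, never loses money, and satisfies*
$$\Delta\ge c\min\{1,\theta\}\,W,\qquad\Pi\ge c\min\{1,\theta^2\}\,W.$$

*Proof.* A representative bids at most 1. So fees are nonnegative and no bid exceeds the highest declaration. Singletons best respond by proposition 1(b).

*The surplus of a club.* Let $M$ be the number of registrants outside a given group. Let $A_a=E[K_{M+a}(2\eta)^M]$. This is the probability that none of them has a score above $2\eta$ when the given group makes $a$ registrations. Summing over the number $i$ of soft outside clubs,
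$$A_a=e^{-\bar z}\Bigl(1+\sum_{i\ge1}\frac{\delta^i}{i!}\Pr(X+i+a\le j+2)\Bigr).$$
The term $i=1$, together with (9) and $e^\delta\le1+2\delta$, gives
$$A_1-A_\kappa\ge4\delta^2e^{-\bar z},\qquad1+\delta/2\le e^{\bar z}A_1\le1+2\delta.$$
Put $S_0=(1-\delta)A_1+\delta e^{-\bar z}$. Since $\delta\le1/4$, we have $A_1-2\delta^2e^{-\bar z}\le S_0\le\frac32e^{-\bar z}$. Consequently
$$(1-\delta^2)S_0\ge A_\kappa+\tfrac12\delta^2e^{-\bar z},\qquad S_0\ge\bigl(1+\tfrac38\delta\bigr)e^{-\bar z}. \tag{10}$$
None of these quantities depends on $\eta$.

Let $S$ be the expectation of $(1-b)1_{\text{win}}$ for a representative. Condition on $M$. By proposition 1(b), a score in $[1-\eta,1]$ contributes at least $(1-3\eta)K_{M+1}(2\eta)^M$. Either kind of score contributes at least $(1-3\eta)K_{M+1}(\eta)^M$, and $E[K_{M+1}(\eta)^M]=e^{-\bar z}$. Using the second bound for soft clubs and the first for the others,
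$$S\ge(1-3\eta)S_0.$$
Similarly, a high singleton earns at least $(1-3\eta)A_1\ge(1-3\eta)S_0$.

*Declarations.* Let $\chi_0=(1-q)^{\kappa-1}$, and let $\chi\ge\chi_0$ be the probability that a member who declares high becomes the representative. Let $\omega\ge S$ be a representative's probability of winning. When someone else is the representative, a member's expected rebate is $r=\delta^2S/(2\kappa-2)$.

Declaring low earns $(1-\chi_0)r$. Declaring high earns
$$\chi\bigl[(1-\delta^2)S+(v-1)\omega\bigr]+(1-\chi)r.$$
For a high agent the bracket is at least $r$. For a low agent it is at most zero once $\eta\le\delta^2$. So truthful declaration is optimal for both.

*Participation.* A low agent who declines earns at most $\eta$. For small $\eta$ this is less than $(1-\chi_0)r$.

A high agent who declines and registers hears the count $n=M+\kappa$, whatever his clubmates' valuations. If a clubmate is high, he earns at most $\eta$. Otherwise he still faces $M$ outsiders who bid according to $\beta[K_n^{n-1}]\ge\beta[K_n^M]$. By proposition 1(b) he then earns at most
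$$E\int_0^{1+\eta}K_{M+\kappa}(t)^M\,dt\le A_\kappa+2\eta.$$
Thus declining earns at most $\chi_0A_\kappa+2\eta$. Accepting earns at least $\chi_0(1-\delta^2)(1-3\eta)S_0$, which by (10) is larger for small $\eta$. The protocol is therefore admissible.

*Profit and revenue.* On average there is one representative, so $\Pi=\delta^2S/2\ge c\delta^2$.

Adding up the surplus of groups with a high agent gives $W-R\ge\bar z(1-3\eta)S_0$. Also $V_1-V_2\le\eta$ unless exactly one agent is high, so $W-R^*\le\bar ze^{-\bar z}+\eta$. Subtracting and using (10) gives $\Delta\ge c\delta$ for small $\eta$. The theorem follows from (9) and $W\le1+\eta$. ∎

We can compare this with (1). If $\kappa$ and $\mu/\lambda$ are fixed, the trigger protocol takes more from the seller than the original protocol by a factor of order at least $\sqrt\lambda$. If $\kappa$ and $\mu$ are fixed, the factor has order at least $\lambda$.

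### 5.2 A Parity Protocol

Without singletons, clubs of three or more can make the alarm noiseless. Fix $\epsilon\in(0,1)$. The coordinator of a club of size $k$ proceeds as follows.

1. Register the two members with the highest declarations, or nobody if fewer than two accepted. Bid only for the member with the highest declaration $v$.
2. If everyone accepted and the count is an even number $2n$, bid $\epsilon\,\beta[G^{n-1}](v)$. If the member wins, charge him $\beta[F^{k-1}G^{n-1}](v)$ in total.
3. Otherwise bid $v$ and charge no fee.

**Theorem 3.** *Suppose $\gamma_A(1)=\gamma_A(2)=0$, and let the number of groups have any distribution with finite mean. The parity protocol is admissible, efficient and never loses money. Every agent has the same expected utility as without clubs, and $R\le\epsilon R^*$.*

*Proof.* If everyone accepts, the count is twice the number of groups. The allocation and the agents' total payments are then those of the original protocol, and every bid is multiplied by $\epsilon$. This gives truthfulness, efficiency and the claims about payoffs. Fees are nonnegative, and no bid exceeds the highest declaration.

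Suppose one member declines and registers. Every club, including his own, still registers two agents. The count is therefore odd, and each club bids its highest declaration. Given $j$ other groups, he faces a highest bid $Y\sim K=F^{k-1}G^j$. Since $Y\ge\beta[K](Y)$, he earns at most $\int_0^vK$, which is what he earns by accepting. ∎

## 6 Discussion

### 6.1 Scope of the Results

Theorem 1 relies on the Poisson population, on symmetric play, and on the limit of one registration per agent. We make no claim about its validity without these assumptions, and we have not optimized its constants. As in the original model, our constructions rely on coordinators being committed to their protocol.

The distribution in theorem 2 depends on the market and has a gap in its support. Some departure from smoothness is necessary: by theorem 1(c), a loss of order $\theta W$ for small $\theta$ is impossible when $\ell$ stays bounded. We do not know whether the dependence on $\kappa$ in theorem 1(c) is tight.

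### 6.2 Disrupting Bidding Clubs

Theorem 3 shows that competition among many clubs does not by itself protect a seller who announces the count. Theorem 1 shows that singleton bidders do protect her, and that she needs only a large number of them, not a large share. Once $\mu$ is large compared with $\kappa^2$, her loss is a small fraction of welfare even if nearly all agents belong to clubs. Singletons with low valuations contribute to this protection although they almost never win, because their registrations conceal refusals.

## 7 Conclusion

We have determined up to constant factors how much admissible bidding club protocols can achieve in the worst case, in Poisson markets with $\mu\ge2$ and $\lambda\ge2\mu$. As fractions of optimal welfare, the seller's loss is $\Theta(\min\{1,\kappa/\sqrt\mu\})$ and the coordinators' profit is $\Theta(\min\{1,\kappa^2/\mu\})$. The original protocol can fall short of these amounts by an unbounded factor. It is nevertheless optimal up to a constant in large markets with a fixed smooth distribution and a fixed mix of clubs and singletons. When every bidder belongs to a club of three or more, the announced count allows separate clubs to take almost all the revenue.
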